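# CONVERGENCE ANALYSIS OF A PROJECTED SOLVER IN STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The projected solver of Kraft and Larsson is analyzed for finite element discretizations of quadratic/linear optimal control problems with a ball constraint on the state. It never decreases the dual functional if the state weights have condition number at most $\kappa_*=1+2\sqrt3\cos(\pi/18)\approx4.41$, and no larger constant has this property. Below this threshold, under a uniform Slater condition and on locally quasi-uniform meshes, the error in the dual functional after $k$ steps is $O(k^{-1}\log k)$, uniformly in the mesh. No regularity of the multiplier is assumed, and the logarithm cannot be removed. For strongly anisotropic weights the solver may fail to converge. Control constraints are covered for a modified update, under an additional stability assumption.

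*Mathematics Subject Classification.* 49M29, 65K15, 65L60.

*Key words and phrases.* finite element, state constraint, projected solver, mesh independence, reweighted least squares.

## 1. Introduction

We study the iteration that Kraft and Larsson [8] proposed for discretized quadratic/linear optimal control problems whose states and controls are confined to Euclidean balls. Each step of their *projected solver* solves one linear saddle point system, projects the nodal values onto the balls, and takes the norms of the resulting residuals as new multipliers. There is no step size and no penalty parameter. It is argued in [8] that a limit of the iteration satisfies the complementarity conditions, but convergence is not addressed. We ask whether the solver converges, and whether the number of steps stays bounded as the mesh is refined.

The second question is delicate for state constraints, because the multiplier of the continuous problem is in general only a measure [6]. This difficulty is usually met by adding a penalty or a barrier and following a path in its parameter [7, 9].

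Both answers depend on the anisotropy of the weights in the goal functional. Suppose that only the state is constrained, that its weights have condition number below $\kappa_*\approx4.41$, that a uniform Slater condition holds, and that neighboring mesh intervals have comparable lengths. We prove that the error in the dual functional is then $O(k^{-1}\log k)$, with a constant independent of the mesh. The same bound holds for the error in the goal functional and for the constraint violation, both evaluated at averaged iterates. One fixed problem shows that all three bounds are sharp. Some restriction on the weights is necessary, since we also give a strictly feasible problem on which the solver oscillates forever. A simple change of the update removes this restriction. With a similar change and a stability assumption, control constraints can be included.

Without its projection term, the update multiplies each multiplier by the norm of the corresponding nodal value. This is the reweighting of Weiszfeld [13] and Lawson [11], now called iteratively reweighted least squares. Global rates for variants of it were proved by Beck [2], Ene and Vladu [4], and Kümmerle, Mayrink Verdun and Stöger [10]. Their bounds involve powers of the number of unknowns or of the inverse smoothing parameter. Here both quantities correspond to the inverse mesh size, see Remark 4.5.

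The closest grid-independent result is due to Chizat [3]. He obtains the rate $k^{-1}\log k$ for entropic proximal gradient methods in the space of measures, a faster rate with acceleration, and slower algebraic rates for plain additive updates. That analysis requires a Bregman gradient step whose length is limited by a Lipschitz constant and by the mass of the iterates. Poon and Peyré [12] give grid-independent bounds for gradient descent in a related parametrization. The projected solver is not a method of either kind, and its steps are not damped.

From this literature we borrow the majorization argument behind reweighting, the logarithmic growth bound for multiplicative weights [1, 4], and the idea of spreading a point mass over a short interval [3]. The new steps are the sharp ascent estimate for matrix weights and the passage from geometric to arithmetic means in Lemma 4.2, which replaces a step size restriction.

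Section 2 describes the discrete problem, the solver, and the assumptions. The ascent property and its threshold are established in Section 3, and the rate of convergence in Section 4. Section 5 contains the two examples, and Section 6 states what remains open.

## 2. The discrete problem and the solver

2.1. **Setting of the problem.** As in [8], the state $x(t)\in\mathbb R^d$ and the control $u(t)\in\mathbb R^m$ are to minimize

$$\mathcal J(x,u)=\tfrac12\|x(0)-\bar x_0\|_{Q_0}^2+\tfrac12\|x(T)-\bar x_T\|_{Q_T}^2+\tfrac12\int_0^T\big(\|x-\bar x\|_Q^2+\|u-\bar u\|_R^2\big)\,\mathrm dt$$

subject to

$$\dot x=Ax+Bu,\quad I_0x(0)=x_0,\quad I_Tx(T)=x_T,\quad \|x(t)\|\le r_x,\quad\|u(t)\|\le r_u.$$

The data are continuous in $t$. The weights $Q_0,Q_T,Q(t),R(t)$ are symmetric positive definite, and $I_0,I_T$ are diagonal with entries $0$ or $1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\|v\|_P^2=(Pv,v)$, and $a_+=\max(a,0)$. The value $r_u=\infty$ means that the control is unconstrained. The problem and the solver are invariant under scaling of $x$ and $u$, so we take $r_x=1$ and $r_u\in\{1,\infty\}$.

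2.2. **The finite element method.** Let $0=t_0<\dots<t_N=T$, $J_n=(t_{n-1},t_n)$, $h_n=t_n-t_{n-1}$, and $h=\max h_n$. The discrete state $x_h$ equals $X_n$ on $J_n$ and has separate end values $X_0$ and $X_{N+1}$. The discrete control is $u_h=\sum_{n=0}^NU_n\varphi_n$, where $\varphi_n$ are the hat functions. The discrete state equation of [8] reads

$$X_{n+1}-X_n=\int_0^T(Ax_h+Bu_h)\varphi_n\,\mathrm dt,\qquad n=0,\dots,N.\tag{2.1}$$

Let $\mathcal Y$ be the affine space of all $y=(X,U)$ that satisfy (2.1), $I_0X_0=x_0$, and $I_TX_{N+1}=x_T$. We assume that it is not empty and denote the corresponding linear space by $\dot{\mathcal Y}$.

The nodal blocks of $y$ are written $y_i$. Let $\mathcal I_x$ index the state blocks. Let $\mathcal I_u$ index the control blocks if $r_u=1$, and be empty otherwise. Sums over $i$ run over $\mathcal I=\mathcal I_x\cup\mathcal I_u$ unless we say otherwise. The discrete variational inequalities of [8] are the optimality conditions of the problem

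$$\text{minimize }\mathcal J(y)\text{ over }y\in\mathcal Y\quad\text{subject to}\quad\|y_i\|\le1,\ i\in\mathcal I.\tag{2.2}$$

Here $\mathcal J(y)=\frac12\|y\|_M^2-(f,y)+\text{const}\ge0$ with $M=\operatorname{diag}(\mathcal Q,\mathcal R)$. The matrix $\mathcal Q$ is block diagonal with blocks $Q_0,\int_{J_1}Q\,\mathrm dt,\dots,\int_{J_N}Q\,\mathrm dt,Q_T$. The mass matrix $\mathcal R$ is block tridiagonal.

2.3. **Projected solver.** For multipliers $s=(s_i)_{i\in\mathcal I}\ge0$ let

$$\mathcal L(y,s)=\mathcal J(y)+\tfrac12\sum_is_i(\|y_i\|^2-1),$$

and let $y(s)$ minimize $\mathcal L(\cdot,s)$ over $\mathcal Y$. We also write $s$ for the block diagonal matrix with blocks $s_iI$, and with zero blocks at unconstrained nodes. If $\mathcal C$ is the matrix of the linear constraints, boundary conditions included, then $y=y(s)$ satisfies $(M+s)y+\mathcal C^{\mathrm T}Z=f$ for some $Z$.

Algorithm 1 of [8] starts from $s^0=0$. Given $s$, it computes $y=y(s)$ and the projections $\tilde y_i=y_i/\max(1,\|y_i\|)$, $i\in\mathcal I$. Unconstrained blocks are left unchanged. The new multipliers are

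$$s_i^+=\|(f-\mathcal C^{\mathrm T}Z-M\tilde y)_i\|=\|s_iy_i+(M(y-\tilde y))_i\|.\tag{2.3}$$

We read the loops of that algorithm as running over all constrained nodes. The iterates are denoted by $s^k$ and $y^k=y(s^k)$, and the algorithm stops when $\|y^{k+1}-\tilde y^k\|\le\mathrm{tol}$.

We analyze the update

$$s_i^+=\|s_iy_i+D_i(y_i-\tilde y_i)\|,\qquad i\in\mathcal I,\tag{2.4}$$

with the following matrices $D_i$.

- At the state nodes, $D_i=\mathcal Q_{ii}$. **If only the state is constrained, then (2.4) is exactly (2.3).** We also allow the *scalar variant* $D_i=\lambda_{\min}(\mathcal Q_{ii})I$.
- At the node of a constrained control $U_n$, $D_i=\frac13\lambda_R\big(\int_0^T\varphi_n\,\mathrm dt\big)I$, where $\lambda_R=\min_t\lambda_{\min}(R(t))$. This modifies (2.3), but not the discrete problem or the form of the linear systems.

Since $\int_{J_n}\|u_h\|^2\,\mathrm dt\ge\frac16h_n(\|U_{n-1}\|^2+\|U_n\|^2)$, we have in all cases

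$$\sum_i\|v_i\|_{D_i}^2\le\|v\|_M^2\qquad\text{for all }v.\tag{2.5}$$

We set $\mu_i=\lambda_{\min}(D_i)$ and let $\kappa$ be an upper bound for the condition numbers of the $D_i$. For the scalar variant we take $\kappa=1$. For $D_i=\mathcal Q_{ii}$ we take the largest of the condition numbers of $Q_0$, $Q_T$, and $Q(t)$, $0\le t\le T$. This is valid on every mesh, because $\lambda_{\max}$ is subadditive and $\lambda_{\min}$ is superadditive.

2.4. **Assumptions.** The rate of convergence is proved under the following assumptions, with fixed positive constants $\delta$ and $K$.

**(A1)** There is $y^\circ\in\mathcal Y$ with $\mathcal J(y^\circ)\le K$ and $\|y_i^\circ\|^2\le1-\delta$ for all $i\in\mathcal I$.

**(A2)** $K^{-1}\le h_{n+1}/h_n\le K$ for $1\le n<N$.

**(A3)** If $r_u=1$, then for every discrete control $w$ there is $(X,U)\in\dot{\mathcal Y}$ with $\max_n\|X_n\|+\|u_h-w\|_{L^\infty}\le K\|w\|_{L^1}$.

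Assumption (A1) is a Slater condition. Assumption (A3) is void if only the state is constrained. It holds if $I_T=0$ and $h\max_t\|A(t)\|\le1$: take $X_0=0$, $u_h=w$, and apply the discrete Gronwall inequality to (2.1). We assume nothing about the order of the state constraint, the structure of the contact set, or uniqueness of the multiplier.

The letters $c$ and $C$ denote positive constants that depend only on the data and on $\delta,K,\kappa$. They do not depend on the mesh or on the iteration number.

## 3. Ascent of the dual functional

3.1. **Duality.** The dual functional is $\Phi(s)=\mathcal L(y(s),s)$. Since $\mathcal L(\cdot,s)$ is quadratic,

$$\mathcal L(v,s)=\Phi(s)+\tfrac12\|v-y(s)\|_{M+s}^2\qquad\forall v\in\mathcal Y.\tag{3.1}$$

Under (A1), problem (2.2) has a unique solution $y^*$ and a multiplier $s^*\ge0$ such that $y^*=y(s^*)$ and $s_i^*(1-\|y_i^*\|)=0$. Thus $\Phi(s^*)=\mathcal J(y^*)$. For $y=y(s)$ we introduce

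$$\rho_i=\|y_i\|,\quad e_i=\rho_i-1,\quad\Delta(s)=\sum_i\big(s_ie_i^2+\mu_i(e_i)_+^2\big),\quad g(s)=\mathcal J(y^*)-\Phi(s).$$

The quantity $\Delta$ is a complementarity residual, and $g$ is the error in the dual functional. Their values at $s^k$ are denoted by $\Delta_k$ and $g_k$, and similarly $\rho_i^k$ and $e_i^k$.

**Lemma 3.1.** *Assume* (A1). *Let $s\ge0$, $y=y(s)$, and $v\in\mathcal Y$. Then*

$$g(s)=\tfrac12\|y-y^*\|_{M+s}^2+\tfrac12\sum_is_i(1-\|y_i^*\|^2),\tag{3.2}$$

$$\mathcal J(y^*)\le\mathcal J(v)+\sum_is_i^*(\|v_i\|-1),\tag{3.3}$$

$$\mathcal J(y)\le\mathcal J(y^*)-g(s)-\sum_is_ie_i.\tag{3.4}$$

*If $\Phi(s)\ge0$, in particular if $s=s^*$, then $\sum_is_i\le S:=2K/\delta$.*

*Proof.* Identity (3.2) is (3.1) with $v=y^*$. Next, (3.1) with $s=s^*$ gives

$$\mathcal J(y^*)\le\mathcal J(v)+\tfrac12\sum_is_i^*\big(\|v_i\|^2-1-\|v_i-y_i^*\|^2\big).$$

If $s_i^*>0$, then $\|y_i^*\|=1$ and $\|v_i-y_i^*\|^2\ge(\|v_i\|-1)^2$. This proves (3.3). Inequality (3.4) follows from $\frac12(\rho_i^2-1)\ge e_i$. Finally, $\Phi(s)\le\mathcal L(y^\circ,s)\le K-\frac12\delta\sum_is_i$. □

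3.2. **A matrix inequality.** For $\kappa\ge1$ define

$$\gamma(\kappa)=\frac{2}{\kappa(\kappa+1)}\Big(\frac{\kappa^2+\kappa+1}{3}\Big)^{3/2}.$$

This function is strictly increasing and $\gamma(1)=1$. The factorization

$$(\kappa^2+\kappa+1)^3-27\kappa^2(\kappa+1)^2=(\kappa^3-3\kappa^2-6\kappa-1)(\kappa^3+6\kappa^2+3\kappa-1)$$

shows that $\gamma=2$ at the largest root of the first cubic, which is

$$\kappa_*=1+2\sqrt3\cos(\pi/18)=4.411\ldots$$

The next lemma is a case of Ky Fan's extension of the Kantorovich inequality [5]. We include the proof.

**Lemma 3.2.** *If $P$ is symmetric positive definite with condition number at most $\kappa$, and $\|w\|=1$, then $\|Pw\|\,(P^{-1}w,w)\le\gamma(\kappa)$. For $P=\operatorname{diag}(1,\kappa)$ equality holds for some unit vector $w$.*

*Proof.* After scaling, the spectrum lies in $[1,\kappa]$. The convex function $\lambda^2+\kappa(\kappa+1)/\lambda$ equals $\kappa^2+\kappa+1$ at both ends of this interval. With $a=\|Pw\|$ and $b=(P^{-1}w,w)$ we therefore have

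$$a^2+\tfrac12\kappa(\kappa+1)b+\tfrac12\kappa(\kappa+1)b\le\kappa^2+\kappa+1.$$

The inequality of arithmetic and geometric means gives $ab\le\gamma(\kappa)$. For $P=\operatorname{diag}(1,\kappa)$ the displayed inequality is an equality. Its three terms coincide if $w$ is chosen so that $a^2=(\kappa^2+\kappa+1)/3$, a value in $[1,\kappa^2]$. □

3.3. **The threshold.**

**Theorem 3.3.** *Let $\kappa\le\kappa_*$. For every $s\ge0$ the update* (2.4) *satisfies*

$$\Phi(s^+)-\Phi(s)\ge\tfrac12\big(2-\gamma(\kappa)\big)\Delta(s),\tag{3.5}$$

$$\mu_i+s_i^+\ge(\mu_i+s_i)\rho_i,\qquad i\in\mathcal I.\tag{3.6}$$

*For every $\kappa>\kappa_*$ there is a problem with only a state constraint, and with state weights of condition number $\kappa$, for which the update* (2.3) *gives $\Phi(s^1)<\Phi(s^0)$.*

*Proof.* Let $\gamma=\gamma(\kappa)$, $y=y(s)$, $\tau=s^+-s$, and $v=y(s^+)-y\in\dot{\mathcal Y}$. By (3.1),

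$$\Phi(s^+)-\Phi(s)=\tfrac12\sum_i\tau_i(\rho_i^2-1)-\tfrac12\|v\|_{M+s^+}^2.$$

Testing the equations for $y(s^+)$ and $y(s)$ with $v$ and subtracting, we obtain $\|v\|_{M+s^+}^2=-\sum_i\tau_i(y_i,v_i)$. The Cauchy–Schwarz inequality and (2.5) then give $\|v\|_{M+s^+}^2\le\sum_i\tau_i^2((D_i+s_i^+I)^{-1}y_i,y_i)$. Hence

$$\Phi(s^+)-\Phi(s)\ge\tfrac12\sum_iG_i,\qquad G_i=\tau_i(\rho_i^2-1)-\tau_i^2\big((D_i+s_i^+I)^{-1}y_i,y_i\big).\tag{3.7}$$

We estimate each $G_i$ and omit the index.

Suppose that $\rho\le1$. Then $s^+=s\rho$ and $\tau=se$, and (3.6) is clear. The subtracted term in $G$ vanishes if $s\rho=0$. Otherwise it is at most $\tau^2\rho^2/s^+=s\rho e^2$. Therefore

$$G\ge se^2(\rho+1)-s\rho e^2=se^2\ge(2-\gamma)se^2.$$

Suppose that $\rho>1$. Put $w=y/\rho$ and $P=D+sI$. Then $s^+=\|sw+ePw\|$, so that

$$e(\mu+s)\le\tau\le e\|Pw\|.$$

The left inequality is (3.6). The matrix $P$ has condition number at most $\kappa$, so Lemma 3.2 gives $\tau b\le\gamma e$, where $b=(P^{-1}w,w)$. The function $z\mapsto z/(1+z)$ is concave and increasing for $z\ge0$. Jensen's inequality in an eigenbasis of $P$ therefore yields

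$$\tau\big((P+\tau I)^{-1}w,w\big)\le\frac{\tau b}{1+\tau b}\le\frac{\gamma e}{1+\gamma e}.$$

Since $D+s^+I=P+\tau I$ and $\gamma(2-\gamma)\le1$, it follows that

$$G\ge\tau\Big(\frac{\rho^2}{1+\gamma e}-1\Big)=\tau e\,\frac{2-\gamma+e}{1+\gamma e}\ge(2-\gamma)\tau e\ge(2-\gamma)(\mu+s)e^2.$$

This proves (3.5).

For the last assertion take $T=N=1$, $A=0$, $B=0$, $I_0=I_T=0$, and $Q_0=Q=Q_T=P=\operatorname{diag}(1,\kappa)$. Let all state targets equal $(1+e)w$, where $e>0$ and $w$ gives equality in Lemma 3.2. The three state blocks coincide, each receives the multiplier $\tau=e\|Pw\|$ in the first step, and (3.7) is an equality. Thus

$$\Phi(s^1)-\Phi(s^0)=\tfrac32\tau e\big(2-\gamma(\kappa)+O(e)\big),$$

which is negative for small $e$. □

**Remark 3.4.** With a control constraint, the unmodified update (2.3) can decrease $\Phi$ even for $R=1$. Take $T=N=m=1$ and $B=0$, with zero state targets and boundary values. Let $\bar u$ be linear with end values $1.1$ and $0$. The first control multipliers are $\frac1{30}$ and $\frac1{60}$, and

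$$\Phi(s^1)-\Phi(s^0)\le\mathcal L(y^0,s^1)-\mathcal L(y^0,0)=\tfrac12\big(\tfrac{0.21}{30}-\tfrac1{60}\big)<0.$$

This is why we use a diagonal matrix at the control nodes.

## 4. A mesh-independent rate of convergence

Throughout this section we assume (A1)–(A3) and $\kappa<\kappa_*$. By Theorem 3.3, $\Phi(s^k)\ge\Phi(0)\ge0$. Together with Lemma 3.1 this gives

$$0\le g_{k+1}\le g_k\le K,\qquad\sum_is_i^k\le S,\qquad\|y^k\|_M\le C,\qquad\sum_{l\ge k}\Delta_l\le Cg_k.\tag{4.1}$$

For the third bound we used $\|y^k-y^*\|_M^2\le2g_k$ and $\mathcal J(y^*)\le K$.

4.1. **Regularity of the discrete states.**

**Lemma 4.1.** *Every $v=(X,U)$ satisfying* (2.1) *has $\max_n\|X_n\|\le C\|v\|_M$. Moreover, for each $i\in\mathcal I_x$ and $0<\ell\le T$ there is a set $\mathcal N=\mathcal N(i,\ell)\subset\mathcal I_x$, independent of $v$, such that*

$$\sum_{j\in\mathcal N}\mu_j\ge c\ell,\qquad\|X_j-X_i\|\le C\sqrt\ell\,\|v\|_M\quad\forall j\in\mathcal N.$$

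*Proof.* The weights are positive definite, so $\|X_0\|+\|Ax_h+Bu_h\|_{L^2}\le C\|v\|_M$. Summation of (2.1) gives the first assertion, and also

$$\|X_j-X_i\|\le C(h_i+\dots+h_j)^{1/2}\|v\|_M,\qquad1\le i<j\le N.\tag{4.2}$$

We have $\mu_j\ge ch_j$ for $1\le j\le N$, and $\mu_0,\mu_{N+1}\ge c$. If $i$ is an end node, or if $h_i\ge\ell$, we take $\mathcal N=\{i\}$. Otherwise we start from $J_i$ and add adjacent intervals, one at a time, until their total length is at least $\ell$. By (A2) the last interval has length at most $K\ell$. The total length is thus at most $(1+K)\ell$, and (4.2) applies. □

4.2. **The mean violation of the state constraint.** Fix $k\ge1$. For a quantity $a^l$ depending on the iteration number we write

$$\langle a\rangle=\frac1k\sum_{l=k}^{2k-1}a^l.$$

By (4.1),

$$\langle\Delta\rangle\le Cg_k/k.\tag{4.3}$$

The multipliers grow by the factors $\rho_i^l$ but have bounded sum, and this controls the geometric mean of these factors. Duality requires their arithmetic mean. The direct estimate of the difference between the two means is $Cg_k$, which is useless because $C$ need not be small. The following lemma gains the missing factor.

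**Lemma 4.2.** *For every $i\in\mathcal I_x$ and $k\ge1$,*

$$\langle e_i\rangle\le C\Big(\frac{\log(k+1)}k+g_k^{3/4}k^{-1/4}\Big).$$

*Proof.* By Lemma 4.1 and (4.1) there is a constant $C_1$ such that, for all $l$ and $\ell$,

$$|\rho_j^l-\rho_i^l|\le C_1\sqrt\ell\quad\forall j\in\mathcal N(i,\ell),\qquad\max(1,\rho_i^l)\le C_1\sqrt T.$$

The second inequality ensures that both choices of $\ell$ below are at most $T$.

*Step 1: the positive part.* If $e_i^l>0$, choose $\ell=(e_i^l/(2C_1))^2$. Then $e_j^l\ge e_i^l/2$ for $j\in\mathcal N(i,\ell)$, so that $\Delta_l\ge c\ell(e_i^l)^2\ge c(e_i^l)^4$. Hölder's inequality and (4.3) give

$$\langle(e_i)_+\rangle\le C(g_k/k)^{1/4}.\tag{4.4}$$

*Step 2: the geometric mean.* Suppose that $\rho_i^l\ge\frac12$ for $k\le l<2k$, and choose $\ell=(4kC_1)^{-2}$. For $j\in\mathcal N(i,\ell)$ we then have $\rho_j^l\ge(1-\frac1{2k})\rho_i^l$. Since $(1-\frac1{2k})^k\ge\frac12$, repeated use of (3.6) yields

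$$\mu_j+s_j^{2k}\ge\tfrac12\mu_j\prod_{l=k}^{2k-1}\rho_i^l.$$

We sum over $j\in\mathcal N(i,\ell)$ and use $\sum_js_j^{2k}\le S$ and $\sum_j\mu_j\ge ck^{-2}$. The product is then at most $2+Ck^2$, and hence

$$\langle\log\rho_i\rangle\le C\,\frac{\log(k+1)}k.\tag{4.5}$$

*Step 3: the arithmetic mean.* We may assume that $\langle e_i\rangle>0$. Lemma 4.1 applied to $y^l-y^*$, together with (3.2), gives

$$\big|\rho_i^l-\|y_i^*\|\big|\le\eta/2\quad\text{for }l\ge k,\qquad\text{where }\eta=C\sqrt{g_k}.$$

Since $\|y_i^*\|\le1$ and at least one of the $\rho_i^l$ exceeds $1$, it follows that $|e_i^l|\le\eta$ for all $l\ge k$. We claim that

$$\langle e_i\rangle\le C\,\frac{\log(k+1)}k+2\eta\,\langle(e_i)_+\rangle.\tag{4.6}$$

This is obvious if $\eta\ge\frac12$. If $\eta<\frac12$, then Step 2 applies, and $e\le\log(1+e)+e^2$ for $|e|\le\frac12$. Moreover, because $\langle e_i\rangle>0$,

$$\langle e_i^2\rangle\le\eta\langle|e_i|\rangle=\eta\big(2\langle(e_i)_+\rangle-\langle e_i\rangle\big)\le2\eta\langle(e_i)_+\rangle.$$

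This proves (4.6), and the lemma follows by inserting (4.4). □

4.3. **The control multipliers.** The control nodes are easier to treat, because their optimal multipliers have bounded densities.

**Lemma 4.3.** *For $i\in\mathcal I_u$ we have $s_i^*\le C\mu_i$.*

*Proof.* Let $i$ be the node of $U_n$ and suppose that $s_i^*>0$, so that $\|U_n^*\|=1$. Let $v\in\dot{\mathcal Y}$ be given by (A3) for $w=U_n^*\varphi_n$. Since $y^*=y(s^*)$,

$$\mathcal J'(y^*)v+\sum_js_j^*(y_j^*,v_j)=0.$$

The optimal state and control are bounded by $1$, so the first term has absolute value at most $C\|w\|_{L^1}$. The sum is at least $s_i^*-SK\|w\|_{L^1}$. It remains to note that $\|w\|_{L^1}=3\mu_i/\lambda_R$. □

4.4. **The error bound.** Let $\hat y^k=(\hat X^k,\hat U^k)\in\mathcal Y$ be the mean of $y^k,\dots,y^{2k-1}$.

**Theorem 4.4.** *Assume* (A1)–(A3) *and $\kappa<\kappa_*$. Let the iterates be generated by* (2.4) *from $s^0=0$. There is a constant $C$, independent of the mesh, such that for all $k\ge1$,*

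$$g_k+|\mathcal J(\hat y^k)-\mathcal J(y^*)|+\max_n\big(\|\hat X_n^k\|-1\big)_+\le C\,\frac{\log(k+1)}k,\tag{4.7}$$

$$\max_n\|X_n^k-X_n^*\|^2+\|u_h^k-u_h^*\|_{L^2}^2\le C\,\frac{\log(k+1)}k.\tag{4.8}$$

*For the scalar variant the condition on $\kappa$ holds for all weights.*

*Proof.* Put

$$E_k=\frac{\log(k+1)}k+g_k^{3/4}k^{-1/4}+g_k^{1/2}k^{-1/2}.$$

We apply (3.3) with $v=\hat y^k$ and use $\|\hat y_i^k\|-1\le\langle e_i\rangle$. By Lemma 4.2 and $\sum_is_i^*\le S$, the state nodes contribute at most $CE_k$. By Lemma 4.3, the Cauchy–Schwarz inequality, and $\sum_i\mu_i\le C$, the control nodes contribute at most

$$C\sum_{i\in\mathcal I_u}\mu_i\langle(e_i)_+\rangle\le C\langle\Delta\rangle^{1/2}\le C(g_k/k)^{1/2}.$$

Therefore

$$\mathcal J(y^*)-\mathcal J(\hat y^k)\le CE_k.\tag{4.9}$$

On the other hand, $|\sum_is_i^le_i^l|\le(S\Delta_l)^{1/2}$. We average (3.4) and use the convexity of $\mathcal J$, the monotonicity of $g_l$, and (4.3). This gives

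$$\mathcal J(y^*)-\mathcal J(\hat y^k)\ge g_{2k}-C(g_k/k)^{1/2}.\tag{4.10}$$

Hence $g_{2k}\le CE_k$, and Young's inequality yields

$$g_{2k}\le\tfrac14g_k+C\,\frac{\log(k+1)}k.$$

The numbers $a_j=2^jg_{2^j}$ thus satisfy $a_0\le K$ and $a_{j+1}\le\frac12a_j+C(j+1)$. By induction, $a_j\le C(j+1)$. Since $g_k$ is nonincreasing, we conclude that $g_k\le Ck^{-1}\log(k+1)$ for every $k\ge1$.

The same bound now holds for $E_k$. The other terms in (4.7) are therefore bounded by (4.9), (4.10), and Lemma 4.2. Finally, (4.8) follows from (3.2) and Lemma 4.1. □

In particular, $y^k$ and $\tilde y^k$ both converge to $y^*$, so the solver terminates for every positive tolerance.

**Remark 4.5.** The usual argument for an $O(1/k)$ rate, as in [2], compares the error with the progress made in a single step. Here it gives $g_k\le C\Sigma\sqrt{\Delta_k}$, and hence $g_k\le C\Sigma^2/k$, where $\Sigma^2=1+\sum_i(s_i^*)^2/\mu_i$. This is mesh-independent if the multiplier densities are bounded in $L^2$. If an interior node carries a multiplier of order one, then $\Sigma^2\ge c/h$. Theorem 4.4 replaces this factor by $\log(k+1)$.

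## 5. Examples

In both examples only the state is constrained, and the iteration is the unmodified solver (2.3).

5.1. **Sharpness of the logarithm.**

**Theorem 5.1.** *There is a problem with continuous data and $\kappa=1$, satisfying* (A1)–(A3) *with fixed constants on all uniform meshes, that has the following property. There are $c>0$ and integers $k_j\to\infty$ such that, for $k=k_j$ and all sufficiently fine uniform meshes, each of the three terms on the left of* (4.7) *is at least $ck^{-1}\log k$.*

*Proof.* Let $\eta_j=2^{-4^j}$, $j\ge1$. Choose a nondecreasing $C^1$ function $\psi\colon[0,1]\to[0,\frac1{16}]$ with $\psi(0)=\psi'(0)=0$ and

$$\psi=\eta_j\quad\text{on }[\eta_j^{1/2},\eta_j^{1/4}].$$

This is possible because the gaps between these intervals are $[\eta_j,\eta_j^{1/2}]$, where slopes of size $O(\eta_j^{1/2})$ suffice. Let $\phi(t)=1-\psi(|t-1|)$ and take

$$d=m=1,\quad T=2,\quad A=\phi'/\phi,\quad B=0,\quad I_0=I_T=0.$$

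Let all weights equal $1$, all state targets equal $2$, and $\bar u=0$. Then (A1) holds with $y^\circ=0$, and $\sum_n\mu_n=4$.

On a fine uniform mesh the solutions of (2.1) are $X_n=\xi\phi_n$, $\xi\in\mathbb R$, where $\phi_n>0$ and $\max_n\phi_n=1$. Since $\log(\phi_{n+1}/\phi_n)=\int_0^TA\varphi_n\,\mathrm dt+O(h^2)$, the discrete profile converges uniformly to $\phi$, end values included. The state of $y(s)$ is given by

$$\xi=\frac{2\sum_n\mu_n\phi_n}{\sum_n(\mu_n+s_n)\phi_n^2}.\tag{5.1}$$

For $s=0$ we have $\xi\ge2$, so the constrained solution has $\xi^*=1$.

Fix a large $j$. Put $\eta=\eta_j$ and $k=k_j=\lfloor\log(1/\eta)/(64\eta)\rfloor$. Let the mesh be so fine that the two profiles differ by at most $\eta/2$. Then $\phi_n\ge0.9$ for all $n$. Define the peak and the plateau by

$$\mathcal P=\{n:\phi_n>1-\eta/2\},\qquad\mathcal P'=\{n:1-2\eta\le\phi_n\le1-\eta/2\}.$$

The construction of $\psi$ gives

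$$\sum_{n\in\mathcal P}\mu_n\le2\eta^{1/2},\qquad\sum_{n\in\mathcal P'}\mu_n\ge2(\eta^{1/4}-\eta^{1/2})\ge\eta^{1/4}.$$

In terms of $p_n=1+s_n/\mu_n$, the update reads $p_n^+=p_n\rho_n+(1-\rho_n)_+$. For $i\in\mathcal P$ and $n\in\mathcal P'$ we have $\rho_n\le\rho_i\le\rho_n/(1-2\eta)$ at every step. Induction gives $p_i^l\le(1-2\eta)^{-l}p_n^l$, and in particular

$$p_i^{2k}\le\exp(8\eta k)\,p_n^{2k}\le\eta^{-1/8}p_n^{2k}.$$

Since $\sum_n\mu_np_n^{2k}\le4+S$, some $n\in\mathcal P'$ has $p_n^{2k}\le(4+S)\eta^{-1/4}$. For large $j$ we conclude that

$$\sum_{i\in\mathcal P}s_i^{2k}\le2(4+S)\eta^{1/8}\le1.\tag{5.2}$$

Suppose that $g_{2k}<\eta/4$. The first term in (3.2) then shows that $\xi\le\frac54$ at step $2k$. By (5.1),

$$\sum_ns_n^{2k}\ge\sum_ns_n^{2k}\phi_n^2\ge\Big(\frac2\xi-1\Big)\sum_n\mu_n\phi_n\ge0.6\cdot3.6>2.$$

In view of (5.2), the multipliers outside $\mathcal P$ have sum at least $1$. There $1-\phi_n^2\ge\eta/2$, so the second term in (3.2) gives $g_{2k}\ge\eta/4$, a contradiction.

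Hence $g_k\ge g_{2k}\ge\eta/4\ge ck^{-1}\log k$. By Theorem 4.4, the last term in (4.10) is $O(k^{-1}\sqrt{\log k})$. It follows that $\mathcal J(y^*)-\mathcal J(\hat y^k)\ge ck^{-1}\log k$ for large $j$. The lower bound for the constraint violation now follows from (3.3) and $\sum_ns_n^*\le S$. □

5.2. **Failure for strongly anisotropic weights.** Let $\nu>0$ be small, $T=N=1$, and consider

$$\dot x_1=u,\qquad\dot x_2=0,\qquad x(0)=(0,\nu^2),\qquad\|x(t)\|\le1,$$

with free final state. The weights and targets are

$$Q=Q_T=\operatorname{diag}(1,\nu^{-3}),\quad Q_0=I,\quad R=1,\quad\bar x=(58,0),\quad\bar x_0=\bar x_T=0,\quad\bar u=0.$$

The control $u=0$ is strictly feasible. The large weight multiplies a constant component of the state, so it has no influence on the solution. It does enter the update.

**Theorem 5.2.** *For all sufficiently small $\nu$, the iterates of* (2.3) *for this problem do not converge, and the solver does not terminate if $\mathrm{tol}<\frac12$.*

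*Proof.* The multiplier of the prescribed value $X_0$ remains zero. Write $X_1=(a,\nu^2)$ and $X_2=(b,\nu^2)$. By (2.1), $\int_0^1u_h\varphi_0\,\mathrm dt=a$ and $\int_0^1u_h\varphi_1\,\mathrm dt=b-a$. These equations determine $u_h$ and give $\|u_h\|_{L^2}^2=12a^2-12ab+4b^2$. Thus

$$\mathcal J=\tfrac12(13a^2-12ab+5b^2)-58a+\text{const},$$

and $y(s)$ is given by the positive solution of

$$(13+s_1)a-6b=58,\qquad(5+s_2)b=6a.\tag{5.3}$$

Consider a node with value $(z,\nu^2)$, $z>0$, and let $\nu\to0$. If the node is inside the ball and $s\le\nu^{-3/2}$, then

$$s^+=s\sqrt{z^2+\nu^4}=sz+O(\nu^{1/2}).$$

If it is outside, then $s^+=\|s(z,\nu^2)+(1-1/\rho)(z,\nu^{-1})\|$. Hence $\nu s^+\to1-1/z_0$ whenever $s$ stays bounded and $z\to z_0>1$.

Let

$$\Omega=\{(s_1,s_2):\nu^{-1/2}\le s_1\le\nu^{-3/2},\ 0\le s_2\le\nu^{-3/2}\}.$$

For $s^0=0$ we get $(a,b)=(10,12)$, so that $s^1\in\Omega$ for small $\nu$. We now follow four steps from an arbitrary point of $\Omega$. We use (5.3), also in the form $s_1a=58-13a+6b$ and $s_2b=6a-5b$. All limits as $\nu\to0$ are uniform over $\Omega$.

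| Step | Limit of $(a,b)$ | New multipliers |
|---|---|---|
| 1 | $(0,0)$ | $s_1\to58$, $s_2\to0$ |
| 2 | $(\frac{10}{11},\frac{12}{11})$ | $s_1\to\frac{580}{11}$, $\nu s_2\to\frac1{12}$ |
| 3 | $(\frac{638}{723},0)$ | $s_1\to\frac{33640}{723}$, $s_2\to\frac{3828}{723}$ |
| 4 | $(1.035\ldots,\ 0.603\ldots)$ | $\nu s_1\to0.03\ldots$, $s_2\to3.19\ldots$ |

For small $\nu$, four steps therefore map $\Omega$ into itself. The iterates visit small neighborhoods of the four listed points in turn, forever. The $b$-components of $y^{k+1}$ and $\tilde y^k$ differ by more than $\frac12$ at every step. □

By Theorem 4.4, the scalar variant converges on this problem.

## 6. Conclusions

The projected solver does not converge in general. For state constraints with weights of condition number below $\kappa_*$, and under (A1) and (A2), it converges at the mesh-independent rate $k^{-1}\log k$ in the dual functional, and this rate is sharp. With scalar blocks in the update, the same rate holds for arbitrary positive definite weights and, under (A3), with control constraints.

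Three questions are not settled here. First, $\kappa_*$ is the exact threshold for ascent, but the threshold for convergence may be larger. Second, we do not know whether the unmodified update converges for control constraints with scalar $R$, which is the case computed in [8]. Remark 3.4 shows that ascent of the dual functional is not available there. Third, our constants depend on the smallest eigenvalues of the weights, so the analysis does not cover the limit of vanishing regularization in Fuller's problem.
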